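# A DERIVATIVE-FREE METHOD WITH DIMENSION-FREE COMPLEXITY FOR LIPSCHITZ EQUATIONS THAT ARE STRONGLY MONOTONE RELATIVE TO AN UNKNOWN GRADIENT MAP

Claude

*Autonomous unpublished manuscript*

**Abstract:** A deterministic derivative-free method is given for a nonlinear system whose Jacobian $J$ is continuous and bounded. The method converges globally and linearly whenever $\nabla^2 f(x)J(x)$ is uniformly positive definite for some function $f$ with bounded Hessian. The function $f$ may be nonconvex, and the method has no access to it. The numbers of evaluations and of stored vectors are independent of the dimension and of the modulus of continuity of $J$. The evaluation bound is exponential in a power of the condition parameter, and exponential dependence is shown to be necessary for deterministic methods. A sharp threshold is also obtained for nearly symmetric systems. Suppose that the singular values of $J$ lie in $[\mu,L]$ and that the system is within Lipschitz distance $\delta$ of an unknown gradient map. For each fixed ratio $\delta/\mu<1$, $O((L/\mu)^2)$ evaluations suffice to halve the residual. For $\delta\ge\mu$, even randomized methods need a number of evaluations that grows linearly with the dimension.

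**Key words:** *nonlinear system of equations, derivative-free method, indefinite Jacobian, global convergence, evaluation complexity*

**Mathematics Subject Classification:** *65H10, 65Y20, 90C56*

---

## 1 Introduction

We study the problem

$$g(x)=0, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$ and only exact values of $g$ are available. For large $n$, even one finite-difference Jacobian is too expensive. We therefore ask which systems can be solved with a number of evaluations that does not depend on $n$.

La Cruz, Martínez and Raydan [7] solved (1.1) by searching along both signs of the residual. Conjugate gradient versions were developed by Cheng, Xiao and Hu [1], Yu [16] and Li [9]. Li proved for a Liu-Storey method that, on a bounded level set, either the residuals tend to zero or all limit points satisfy

$$g(x)^TJ(x)g(x)=0. \tag{1.2}$$

A root is thus guaranteed if $J$ is definite, of either sign. For strongly monotone maps, Grapiglia and Chorobura [5] gave residual methods with complexity logarithmic in the tolerance. Without definiteness, (1.2) does not identify roots. For example, it holds on two whole lines when $g(x)=(x_1,-x_2)^T$.

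The test problems in [9] are gradient systems, whose Jacobians are symmetric but may be indefinite. Li and Fukushima [8] exploited symmetry by approximating $J^Tg$ with a difference of two residuals. Recently, Su, Zhang and Zhao [15] used a pair of Moreau envelopes to obtain dimension-free linear convergence for all gradient systems with bounded, uniformly nonsingular Hessians. On the other hand, good conditioning alone gives no dimension-free bound, even for linear systems; see Dereziński, Epperly and Meyer [4].

We show that definiteness and symmetry are special cases of one tractable condition. Let $\|J(x)\|\le L$, and suppose that some function $f$ satisfies

$$\|\nabla^2f(x)\|\le1,\qquad y^T\nabla^2f(x)J(x)y\ge\mu\|y\|^2,\qquad\forall x,y\in\mathbb R^n, \tag{1.3}$$

with $\mu>0$. Only the existence of $f$ is assumed. The choices $f=\pm\frac12\|x\|^2$ give uniformly definite systems, and a multiple of the potential gives uniformly nonsingular gradient systems. More generally, (1.3) covers $g=F\circ\nabla f$ when both factors are $C^1$ and bi-Lipschitz and $F$ is strongly monotone. By the inertia theorem [12], an affine system satisfies (1.3) for some $\mu>0$ exactly when its matrix has no eigenvalue on the imaginary axis.

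We also consider perturbations of gradient systems, described by

$$\|J(x)y\|\ge\mu\|y\|,\qquad \|J(x)-\nabla^2f(x)\|\le\delta,\qquad\forall x,y\in\mathbb R^n, \tag{1.4}$$

where $f$ is again unknown. Put $\kappa=L/\mu$ in both cases. The main results are the following.

- Under (1.3), the residual can be halved from any point with $\exp(O(\kappa^2\ln^2(2\kappa)))$ evaluations. In high dimension, every deterministic method needs $\Omega(e^{\kappa})$ evaluations.
- Under (1.4), a dimension-free bound exists if and only if $\delta<\mu$. In that case $C(\delta/\mu)\kappa^2$ evaluations halve the residual.

For affine maps, dimension-free bounds can be derived by polynomial approximation; see, e.g., [2]. Passing to nonlinear maps by a Newton-Krylov argument brings in the modulus of continuity of $J$, which is unrestricted here. To the best of our knowledge, neither of the two nonlinear upper bounds was previously known. Their constants are very large, so they are complexity results and we make no claim of practical efficiency.

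Section 2 describes the method, Section 3 proves its convergence and complexity, and Section 4 gives the lower bounds. We use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and we write $g_k=g(x_k)$, $G=\nabla f$ and $S=\nabla^2f$.

## 2 Algorithm

We first isolate the two properties on which the method rests. The first is the existence of a *hidden residual*. This is a map $H:\mathbb R^n\to\mathbb R^n$ such that, for a constant $a\in(0,1]$,

$$\|H(x)\|\le\|g(x)\|,\qquad g(x)^TH(x)\ge a\|g(x)\|^2,\qquad\forall x\in\mathbb R^n. \tag{2.1}$$

In our applications, $H$ is a multiple of $G(x)-G(x^*)$, where $x^*$ is the root. It cannot be evaluated.

The second is a procedure $\mathrm{Move}(x,z)$ that uses only values of $g$ and, for all $x,z\in\mathbb R^n$, returns a point $x^+$ with

$$\|z+H(x^+)-H(x)\|\le(1-2\sigma)\|z\|, \tag{2.2}$$

where $\sigma\in(0,\frac12)$ is a constant. Thus Move would contract the hidden residual if $z$ were a correct guess of $H(x)$.

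The guess $z=g(x)$ is not good enough, since $g(x)$ and $H(x)$ may be almost orthogonal. The following algorithm uses the failure of each guess to construct a better one.

**Algorithm 2.1.** (Hidden residual method)

**Step 0.** Choose $x_0\in\mathbb R^n$. Put $N=\lceil\sigma^{-2}\rceil$, $m=\lceil\sigma^{-1}\ln(4/a)\rceil$ and $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise put

$$\rho_j=2(1-\sigma)^{m-j}\|g_k\|,\qquad j=0,\ldots,m. \tag{2.3}$$

**Step 2.** Call $\mathrm{Search}(m,x_k)$, which is defined recursively as follows.

- $\mathrm{Search}(0,x)$. Evaluate $g(x)$. If $\|g(x)\|\le\frac12\|g_k\|$, put $x_{k+1}=x$, abandon all pending calls and go to Step 3. Otherwise return $g(x)/\|g(x)\|$.
- $\mathrm{Search}(j,x)$ for $j\ge1$. Put $d_0=0$. For $i=0,\ldots,N-1$, compute

$$u_i=\mathrm{Search}\big(j-1,\ \mathrm{Move}(x,\sigma\rho_j\sqrt i\,d_i)\big),\qquad d_{i+1}=\frac{u_i+\sqrt i\,d_i}{\|u_i+\sqrt i\,d_i\|}. \tag{2.4}$$

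  Then return $d_N$.

**Step 3.** Increase $k$ by one and return to Step 1.

We use two versions of Move. The first is designed for (1.3).

**Procedure 2.2.** Given $x$ and $z$, put $y=-z/(25\kappa^2\mu)$, $K=\lceil8\kappa^2\rceil$ and $\xi_0=x$. Compute

$$\xi_{i+1}=\xi_i+\frac{\mu}{2L^2}\big[g(\xi_i+y)-g(\xi_i)\big],\qquad i=0,\ldots,K-1, \tag{2.5}$$

and return $\xi_K$.

The second is designed for (1.4), with $\theta=1-\delta/\mu\in(0,1]$.

**Procedure 2.3.** Given $x$ and $z$, put $w=-z/10$, $t=\theta^2/(1000L)$, $\eta=\theta t/(20L)$ and $\xi_0=x$. For $i=0,1,\ldots$, return $\xi_i$ if $\|g(\xi_i)-g(x)\|\ge\theta\|w\|/10$. Otherwise compute

$$r_i=w-g(\xi_i)+g(x),\qquad v_i=\frac{g(\xi_i+tr_i)-g(\xi_i)}{t},\qquad \xi_{i+1}=\xi_i+\eta v_i. \tag{2.6}$$

**Remark.** (I) Each level of the recursion keeps one point and one direction. Hence the algorithm stores $2m+O(1)$ vectors and no matrices.

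(II) The residual differences in (2.5) and (2.6) are of the type used in [8]. As in [15], their analysis compares values of the potential at two nearby points. The update (2.4) merges two half-spaces, in the manner of Haugazeau [6]. The nesting of the loops was suggested by the tree-structured regret minimization schemes of Dagan, Daskalakis, Fishelson and Golowich [3] and of Peng and Rubinstein [13].

## 3 Convergence Property

In this section, $g$ is continuously differentiable on $\mathbb R^n$ and $\|J(x)\|\le L$ for all $x$. We work under either of the following assumptions.

**Assumption 3.1.** Condition (1.3) holds for some $f\in C^2(\mathbb R^n)$ and $\mu>0$.

**Assumption 3.2.** Condition (1.4) holds for some $f\in C^2(\mathbb R^n)$ and $0\le\delta<\mu$.

We use Hadamard's theorem [11]: a $C^1$ map of $\mathbb R^n$ into itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $\mathbb R^n$. For two points $x,x'$, write $\Delta x=x'-x$ and $\Delta g=g(x')-g(x)$, and similarly for other maps.

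**Lemma 3.1.** *Under either assumption, $g$ has a unique root $x^*$, and*

$$\mu\|\Delta x\|\le\|\Delta g\|\le L\|\Delta x\|. \tag{3.1}$$

*Under Assumption 3.1,*

$$\|\Delta G\|\le\|\Delta x\|,\qquad \Delta G^T\Delta g\ge\mu\|\Delta x\|^2. \tag{3.2}$$

*Under Assumption 3.2,*

$$\|\Delta g-\Delta G\|\le(1-\theta)\|\Delta g\|. \tag{3.3}$$

*Proof.* Both assumptions give $\|Jy\|\ge\mu\|y\|$. So $g$ is a diffeomorphism whose inverse is $\mu^{-1}$-Lipschitz, which proves the first assertion and (3.1). Under Assumption 3.2, the map $g-G$ is $\delta$-Lipschitz, and (3.3) follows from (3.1).

Under Assumption 3.1, the first inequality in (3.2) is immediate. Moreover, $\|Sy\|\ge\|y\|/\kappa$, so $G$ is a diffeomorphism. The curve $\xi(s)=G^{-1}(G(x)+s\Delta G)$, $0\le s\le1$, joins $x$ to $x'$ and satisfies $S(\xi)\dot\xi=\Delta G$. Therefore

$$\Delta G^T\Delta g=\int_0^1\dot\xi^TS(\xi)J(\xi)\dot\xi\,ds\ge\mu\int_0^1\|\dot\xi\|^2ds\ge\mu\|\Delta x\|^2.\qquad\square$$

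The next lemma is the central step. A call of Search that returns a direction certifies a lower bound on the hidden residual, and at the top level this bound is impossible.

**Lemma 3.2.** *Suppose that (2.1) and (2.2) hold, and that Move uses at most $T$ evaluations. Then every execution of Step 2 is well defined and produces $x_{k+1}$ with $\|g_{k+1}\|\le\frac12\|g_k\|$. It uses at most $(2T+1)N^m$ evaluations.*

*Proof.* We show by induction on $j$ that $\mathrm{Search}(j,x)$ never divides by zero and that, if it returns a vector $d$, then

$$\|d\|=1,\qquad d^TH(x)\ge\rho_j. \tag{3.4}$$

For $j=0$, (2.1) and the choice of $m$ give

$$d^TH(x)\ge a\|g(x)\|>\tfrac a2\|g_k\|\ge2e^{-\sigma m}\|g_k\|\ge\rho_0.$$

Let $j\ge1$ and $\gamma=\sigma\rho_j$. We claim that, as long as the loop continues,

$$\|\sqrt i\,d_i\|^2=i,\qquad d_i^TH(x)\ge\gamma\sqrt i. \tag{3.5}$$

This is true for $i=0$. Assume it for some $i\le N-1$, and put $z=\gamma\sqrt i\,d_i$ and $x^+=\mathrm{Move}(x,z)$. Since $i<\sigma^{-2}$, we have $\|z\|\le\rho_j$. If the inner call returns $u_i$, then (3.4) at level $j-1$ and (2.2) give

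$$\begin{aligned}u_i^T(H(x)-z)&=u_i^TH(x^+)-u_i^T\big(z+H(x^+)-H(x)\big)\\&\ge(1-\sigma)\rho_j-(1-2\sigma)\rho_j=\gamma.\end{aligned}$$

Let $p=u_i+\sqrt i\,d_i$. By the last inequality and (3.5),

$$p^TH(x)\ge\gamma\big(1+\sqrt i\,u_i^Td_i+i\big)=\frac\gamma2\big(\|p\|^2+i+1\big).$$

The right-hand side is positive, so $p\ne0$. It is also at least $\gamma\|p\|\sqrt{i+1}$, which proves (3.5) for $i+1$. Since $\gamma\sqrt N\ge\rho_j$, we obtain (3.4).

If $\mathrm{Search}(m,x_k)$ returned a vector, (3.4) would give $\|H(x_k)\|\ge2\|g_k\|$, contrary to (2.1). Hence the call is abandoned, which means that $x_{k+1}$ is found. There are at most $N+\cdots+N^m\le2N^m$ calls of Move and at most $N^m$ calls at level zero. □

It remains to verify (2.1) and (2.2) for the two procedures.

**Lemma 3.3.** *Suppose that Assumption 3.1 holds. Then $H(x)=\mu(G(x)-G(x^*))$ and Procedure 2.2 satisfy (2.1) and (2.2) with*

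$$a=\kappa^{-2},\qquad\sigma=\frac1{100\kappa^2}.$$

*The procedure uses at most $18\kappa^2$ evaluations.*

*Proof.* By Lemma 3.1, $\|H(x)\|\le\mu\|x-x^*\|\le\|g(x)\|$ and

$$g(x)^TH(x)\ge\mu^2\|x-x^*\|^2\ge\kappa^{-2}\|g(x)\|^2.$$

This is (2.1).

Define $\varphi(\xi)=f(\xi+y)-f(\xi)$. Its gradient $G(\xi+y)-G(\xi)$ is $2$-Lipschitz. For the step $s_i=\xi_{i+1}-\xi_i$, inequalities (3.1) and (3.2) give

$$\nabla\varphi(\xi_i)^Ts_i\ge\frac{\|y\|^2}{2\kappa^2},\qquad\|s_i\|\le\frac{\|y\|}{2\kappa}.$$

Consequently,

$$\varphi(\xi_{i+1})-\varphi(\xi_i)\ge\nabla\varphi(\xi_i)^Ts_i-\|s_i\|^2\ge\frac{\|y\|^2}{4\kappa^2},$$

and so $\varphi(\xi_K)-\varphi(x)\ge2\|y\|^2$. Taylor's formula gives $|\varphi(\xi)-G(\xi)^Ty|\le\frac12\|y\|^2$ for every $\xi$. Since $K\le9\kappa^2$, the vector $\Delta G=G(\xi_K)-G(x)$ satisfies

$$\Delta G^Ty\ge\|y\|^2,\qquad\|\Delta G\|\le\|\xi_K-x\|\le5\kappa\|y\|.$$

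Put $\lambda=1/(25\kappa^2)$, so that $\mu y=-\lambda z$. These inequalities become $\Delta H^Tz\le-\lambda\|z\|^2$ and $\|\Delta H\|^2\le\lambda\|z\|^2$. Hence

$$\|z+\Delta H\|^2\le(1-\lambda)\|z\|^2,$$

which implies (2.2) with $\sigma=\lambda/4$. Each of the $K$ steps uses two evaluations. □

For perturbed gradient systems, the constants $a$ and $\sigma$ can be made independent of $\kappa$. The size of the recursion then depends only on $\delta/\mu$.

**Lemma 3.4.** *Suppose that Assumption 3.2 holds. Then $H(x)=\frac12(G(x)-G(x^*))$ and Procedure 2.3 satisfy (2.1) and (2.2) with*

$$a=\frac\theta2,\qquad\sigma=\frac{\theta^2}{32000}.$$

*The procedure uses at most $1+4\cdot10^4\kappa^2\theta^{-3}$ evaluations.*

*Proof.* Property (2.1) follows from (3.3). If $z=0$, the procedure returns $x$ at once. Let $z\ne0$, and define

$$\tilde g(\xi)=g(\xi)-g(x),\qquad\tilde G(\xi)=G(\xi)-G(x),\qquad r(\xi)=w-\tilde g(\xi).$$

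We use the merit function

$$W(\xi)=\tilde G(\xi)^Tw-\tfrac12\|\tilde g(\xi)\|^2+E(\xi),\qquad E(\xi)=\frac{f(\xi+tr(\xi))-f(\xi)}t-G(\xi)^Tr(\xi).$$

Since $\|S\|\le L+\delta\le2L$, we have $|E(\xi)|\le tL\|r(\xi)\|^2$.

Put $u(\xi)=[G(\xi+tr(\xi))-G(\xi)]/t$. The derivative of $E$ in a direction $d$ is $u^T(d-tJd)-r^TSd$, with all terms evaluated at $\xi$. Since $w-r=\tilde g$, it follows that

$$\nabla W^Td=u^T(d-tJd)+\tilde g^T(S-J)d. \tag{3.6}$$

Suppose that the procedure does not return at $\xi_i$. Then $0.9\|w\|\le\|r_i\|\le1.1\|w\|$, and (3.1) gives

$$0.9\mu\|w\|\le\|v_i\|\le1.1L\|w\|. \tag{3.7}$$

Let $\xi$ lie on the segment from $\xi_i$ to $\xi_{i+1}$. Then

$$\|\tilde g(\xi)\|\le\frac\theta{10}\|w\|+1.1\eta L^2\|w\|\le\frac\theta9\|w\|. \tag{3.8}$$

By (3.3), $\|u(\xi_i)-v_i\|\le(1-\theta)\|v_i\|$. The map $u$ has Lipschitz constant at most $2L(2+tL)/t\le5L/t$, and $5L\eta/t=\theta/4$. Thus

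$$\|u(\xi)-v_i\|\le(1-\tfrac34\theta)\|v_i\|.$$

In particular, $u(\xi)^Tv_i\ge\frac34\theta\|v_i\|^2$ and $\|u(\xi)\|\le2\|v_i\|$. Also, (3.7) and (3.8) give $\delta\|\tilde g(\xi)\|\le\theta\|v_i\|/8$. Substituting into (3.6), we get

$$\nabla W(\xi)^Tv_i\ge\Big(\frac{3\theta}4-2tL-\frac\theta8\Big)\|v_i\|^2\ge\frac\theta2\|v_i\|^2.$$

Integration along the segment and (3.7) yield

$$W(\xi_{i+1})-W(\xi_i)\ge0.4\,\eta\theta\mu^2\|w\|^2. \tag{3.9}$$

At every iterate, including the last one, (3.8) and (3.3) imply

$$\|\tilde G(\xi_i)\|\le\frac{2\theta}9\|w\|,\qquad|E(\xi_i)|\le\frac{\theta^2}{810}\|w\|^2. \tag{3.10}$$

Hence $W(\xi_i)-W(x)\le0.4\,\theta\|w\|^2$. By (3.9), the procedure returns after at most $1/(\eta\mu^2)=2\cdot10^4\kappa^2\theta^{-3}$ steps. This proves the evaluation bound.

At the returned point $x^+$, we have $W(x^+)\ge W(x)$ and $\|\tilde g(x^+)\|\ge\theta\|w\|/10$. By (3.10),

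$$\tilde G(x^+)^Tw\ge\Big(\frac1{200}-\frac2{810}\Big)\theta^2\|w\|^2\ge\frac{\theta^2}{400}\|w\|^2.$$

Since $\Delta H=\frac12\tilde G(x^+)$ and $w=-z/10$, we conclude that

$$\|z+\Delta H\|^2\le\Big(1-\frac{\theta^2}{4000}+\frac{\theta^2}{8100}\Big)\|z\|^2\le\Big(1-\frac{\theta^2}{8000}\Big)\|z\|^2.$$

This implies (2.2). □

We can now state the main theorem. Here and below, $C$ denotes an absolute constant.

**Theorem 3.5.** *Run Algorithm 2.1 with the procedure and constants of Lemma 3.3 under Assumption 3.1, or with those of Lemma 3.4 under Assumption 3.2. Then, for every $n$ and every $x_0\in\mathbb R^n$, the iterates satisfy*

$$\mu\|x_k-x^*\|\le\|g_k\|\le2^{-k}\|g_0\|. \tag{3.11}$$

*(i) Under Assumption 3.1, the method stores $O(\kappa^2\ln(2\kappa))$ vectors, and the number of evaluations per iteration is at most*

$$\exp\big(C\kappa^2\ln^2(2\kappa)\big).$$

*(ii) Under Assumption 3.2, with $\theta=1-\delta/\mu$, the method stores $O(\theta^{-2}\ln(2/\theta))$ vectors, and the number of evaluations per iteration is at most*

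$$\kappa^2\exp\big(C\theta^{-2}\ln^2(2/\theta)\big).$$

*Proof.* Lemmas 3.2–3.4 and (3.1) give (3.11). In case (i), we have $m=O(\kappa^2\ln(2\kappa))$, $\ln N=O(\ln(2\kappa))$ and $T=O(\kappa^2)$. In case (ii), we have $m=O(\theta^{-2}\ln(2/\theta))$, $\ln N=O(\ln(2/\theta))$ and $T=O(\kappa^2\theta^{-3})$. The bounds follow from Lemma 3.2 and Remark (I). □

Knowledge of the constants is not needed for a dimension-free bound.

**Corollary 3.6.** *There is a deterministic method, given only $x_0$ and values of $g$, with the following property. Under Assumption 3.1, for every $\varepsilon\in(0,1)$, it finds $x$ with $\|g(x)\|\le\varepsilon\|g_0\|$ within $\exp(C\kappa^4\ln^2(2\kappa))\lceil\log_2(1/\varepsilon)\rceil$ evaluations.*

*Proof.* Compute $\ell=\|\Delta g\|/\|\Delta x\|\in[\mu,L]$ for one pair of distinct points. Run the method of Theorem 3.5(i) with $2^s\ell$ and $2^{-s}\ell$ in place of $L$ and $\mu$, starting from $s=0$. If a denominator in (2.4) vanishes or the top call returns a vector, increase $s$ by one and repeat the iteration.

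The cost bound for an attempt holds whether or not the guessed constants are valid. They are valid once $2^s\ge\kappa$. So there are at most $\lceil\log_2\kappa\rceil$ failed attempts, and the guessed ratio $4^s$ never exceeds $4\kappa^2$. □

If $\delta<\mu/2$ in (1.4), then $\|J-J^T\|\le2\delta<\mu$. In this range the recursion can be dropped, and no potential is needed. It suffices to alternate the sign of a residual step, a device used for min-max problems by Shugart and Altschuler [14].

**Proposition 3.7.** *Suppose that $\|J(x)y\|\ge\mu\|y\|$ and $\|J(x)-J(x)^T\|\le(1-\vartheta)\mu$ for all $x,y$, where $\mu>0$ and $\vartheta\in(0,1]$. Let $t=\vartheta/(20L)$ and*

$$x_k'=x_k-tg(x_k),\qquad x_{k+1}=x_k'+tg(x_k').$$

*Then*

$$\|g_k\|^2\le\frac32\Big(1-\frac{\vartheta^3}{400\kappa^2}\Big)^k\|g_0\|^2.$$

*Proof.* Inequality (3.1) holds as before. Define

$$v(x)=\frac{g(x-tg(x))-g(x)}t,\qquad V(x)=\int_0^1g(x-stg(x))^Tg(x)\,ds-\tfrac12\|g(x)\|^2.$$

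Then $x_{k+1}=x_k+t^2v(x_k)$, $\|v\|\ge\mu\|g\|$ and $0.4\|g\|^2\le V\le0.6\|g\|^2$.

Put $J_s=J(x-stg(x))$. Since $\frac{d}{ds}g(x-stg(x))=-tJ_sg(x)$, differentiating $V$ and integrating by parts give

$$\nabla V^Td=-v^T(d-tJd)+\int_0^1g^T(J_s-J_s^T)(d-stJd)\,ds.$$

Consequently,

$$-\nabla V^Td\ge v^Td-(1-\vartheta+2tL)\|v\|\|d\|=v^Td-(1-0.9\vartheta)\|v\|\|d\|.$$

Take $d=v(x_k)$. Since $v$ is $(3L/t)$-Lipschitz, we have $\|v-d\|\le0.15\vartheta\|d\|$ on the segment from $x_k$ to $x_{k+1}$. Thus $-\nabla V^Td\ge0.6\vartheta\|d\|^2$ on that segment, and

$$V(x_{k+1})\le V(x_k)-0.6\vartheta t^2\mu^2\|g_k\|^2\le(1-\vartheta t^2\mu^2)V(x_k).$$

The assertion follows. □

## 4 Lower Bounds

In this section, a method may choose its evaluation points and its output in any measurable way from the values it has seen. It may know $L$, $\mu$ and $\delta$. The initial point is $x_0=0$.

We first show that the restriction $\delta<\mu$ cannot be relaxed. The obstruction is the known one for transpose-free linear solvers [4], and we include a short proof.

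**Theorem 4.1.** *Let $\|b\|=1$ and $g(x)=\mu Ux-b$, where $U$ is a uniformly distributed orthogonal matrix. Then $\|J\|=\mu$, and (1.4) holds with $f=0$ and $\delta=\mu$. The output $x$ of any randomized method using at most $k$ evaluations satisfies*

$$\mathbb P\big(\|g(x)\|\le\tfrac12\|g(0)\|\big)\le\frac{4(k+1)}{3n}.$$

*Proof.* We may assume that $k<n$ and condition on the random choices of the method. Count the output as an additional evaluation point. Orthonormalize these points in order to obtain $e_1,\ldots,e_{k+1}$, inserting a new unit vector whenever a point lies in the previous span.

Given $Ue_1,\ldots,Ue_{i-1}$, the vector $e_i$ is determined, and $Ue_i$ is uniform on the unit sphere orthogonal to those images. Hence the images span a uniformly distributed subspace of dimension $k+1$. If $P$ is the orthogonal projection onto this subspace, then

$$\mathbb E\|Pb\|^2=\frac{k+1}n,\qquad\|g(x)\|^2\ge1-\|Pb\|^2.$$

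Markov's inequality completes the proof. □

Theorems 3.5(ii) and 4.1 give the exact threshold.

**Corollary 4.2.** *Fix $0<\mu\le L$ and $\delta\ge0$. Consider the $C^1$ maps with $\|J\|\le L$ that satisfy (1.4) for some $f\in C^2$. Their residuals can be halved with a number of evaluations depending only on $\mu,L,\delta$ if and only if $\delta<\mu$. This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.*

Every orthogonal matrix is a product of two symmetric orthogonal matrices, because a plane rotation is a product of two reflections. Theorem 4.1 therefore also shows that, in $g=F\circ\nabla f$, the strongly monotone factor cannot be replaced by a second bi-Lipschitz gradient map.

We next show that exponential dependence on $\kappa$ is necessary in Theorem 3.5(i). The reduction to Krylov subspaces is classical; see Nemirovsky [10].

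**Theorem 4.3.** *Let $\kappa\ge2$ and $n\ge8k+14$. For every deterministic method using at most $k$ evaluations, there is an affine map satisfying Assumption 3.1 with $L/\mu=\kappa$ and $\|g(0)\|=1$ for which the output obeys*

$$\|g(x)\|\ge\exp\big(-16(k+1)e^{1-\kappa}\big). \tag{4.1}$$

*Thus a guarantee of relative residual $\varepsilon$ in all dimensions requires $k+1\ge\frac1{16}e^{\kappa-1}\ln(1/\varepsilon)$.*

*Proof.* Put $c=1/(\kappa-1)$ and $D=2k+2$. Let $R$ be the rectangle $|\operatorname{Re}z|\le c$, $|\operatorname{Im}z|\le1$ in the complex plane, and let $\Sigma$ be the union of its vertical sides. Let $p\ne0$ be a complex polynomial of degree at most $D$, and put $M=\max_\Sigma|p|$.

By Bernstein's lemma, a polynomial of degree at most $D$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(2|\zeta|+1)^D$ at every $\zeta\in\mathbb C$. Applying this on one side of $\Sigma$ gives $|p|\le M(2\sqrt5+1)^D\le Me^{2D}$ on $R$.

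The harmonic function

$$\omega(z)=\frac{2\cos(\operatorname{Re}z/c)\cosh(\operatorname{Im}z/c)}{\cosh(1/c)}$$

is nonnegative on $\Sigma$ and at least one on the horizontal sides. The maximum principle gives $\ln|p|\le\ln M+2D\omega$ on $R$. Since $\omega(0)\le4e^{1-\kappa}$,

$$|p(0)|\le\Lambda\max_\Sigma|p|,\qquad\Lambda=\exp(8De^{1-\kappa}).$$

By the separation theorem, the functional $p\mapsto p(0)$ lies in the convex hull of the functionals $p\mapsto\zeta p(z)$ with $|\zeta|=\Lambda$ and $z\in\Sigma$. Carathéodory's theorem and the Cauchy-Schwarz inequality now give points $z_1,\ldots,z_s\in\Sigma$, with $s\le2D+3$, and nonnegative weights $\pi_j$ of sum one such that

$$|p(0)|^2\le\Lambda^2\sum_{j=1}^s\pi_j|p(z_j)|^2\qquad\text{whenever }\deg p\le D. \tag{4.2}$$

On $\mathbb C^s=\mathbb R^{2s}$, define

$$A=\operatorname{diag}(z_j),\qquad S=\operatorname{diag}(\operatorname{sign}\operatorname{Re}z_j),\qquad b=(\sqrt{\pi_j})_{j=1}^s.$$

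Extend them to $\mathbb R^n$ by $cI$, $I$ and $0$, respectively. Then $\|S\|=1$, $y^TSAy=c\|y\|^2$ and $\|A\|\le1+c=\kappa c$. So, for every orthogonal $U$ with $Ub=b$, the map $g_U(x)=UAU^Tx-b$ satisfies Assumption 3.1 with $\mu=c$, $L=\kappa c$ and $f(x)=\frac12x^TUSU^Tx$.

Let $\mathcal K_j=\operatorname{span}_{\mathbb R}\{b,Ab,\ldots,A^{j-1}b\}$. By (4.2),

$$\|g_U(x)\|\ge\Lambda^{-1},\qquad\forall x\in U\mathcal K_D. \tag{4.3}$$

In particular, $\mathcal K_1,\ldots,\mathcal K_D$ increase strictly, since otherwise one of them would contain $A^{-1}b$.

Count the output as the last of $k+1$ points. We show by induction on $i\le k+1$ that, for some $U$, the first $i$ points generated on $g_U$ lie in $U\mathcal K_{2i}$. The case $i=0$ is trivial. Given such a $U$ for $i\le k$, the subspace $U\mathcal K_{2i+1}$ contains $b$, these points and their residuals. Choose an orthogonal matrix $V$ that fixes this subspace pointwise and for which the next point belongs to $VU\mathcal K_{2i+2}$. The map $g_{VU}$ gives the same first $i$ answers, so the method generates the same next point. This completes the induction.

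For the final $U$, the output lies in $U\mathcal K_D$, and (4.3) gives (4.1). □

## 5 Conclusion

A system with continuous, bounded Jacobian can be solved from residual values at dimension-free cost whenever it is uniformly definite relative to the bounded Hessian of some unknown function. This covers uniformly definite systems, uniformly nonsingular gradient systems, and strongly monotone transformations of the latter. For perturbations of gradient maps, dimension-free solution is possible exactly when the bound on the Lipschitz constant of the perturbation is smaller than the lower bound on the singular values of the Jacobian.

Three questions remain open. The upper and lower bounds under Assumption 3.1 differ in the power of $\kappa$ in the exponent. It is not known whether the factor depending on $\theta$ in Theorem 3.5(ii) can be made polynomial in $1/\theta$. Finally, if one assumes only the pointwise bound $\frac12\|J-J^T\|\le\delta$ in place of closeness to a gradient map, Proposition 3.7 and Theorem 4.1 place the threshold between $\mu/2$ and $\mu$ but do not determine it.

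## References

[1] W. Cheng, Y. Xiao and Q. Hu, A family of derivative-free conjugate gradient methods for large-scale nonlinear systems of equations, *J. Comput. Appl. Math.* 224 (2009) 11–19.

[2] M. Crouzeix and A. Greenbaum, Spectral sets: numerical range and beyond, *SIAM J. Matrix Anal. Appl.* 40 (2019) 1087–1101.

[3] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich, From external to swap regret 2.0: an efficient reduction for large action spaces, in *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[4] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[5] G.N. Grapiglia and F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, *Comput. Appl. Math.* 40 (2021).

[6] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

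[7] W. La Cruz, J.M. Martínez and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, *Math. Comp.* 75 (2006) 1429–1448.

[8] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.* 37 (1999) 152–172.

[9] M. Li, A Liu-Storey conjugate gradient method for solving large-scale nonlinear system of equations with global convergence, *Pac. J. Optim.* 16 (2020) 489–505.

[10] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[11] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[12] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.* 4 (1962) 72–84.

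[13] B. Peng and A. Rubinstein, Fast swap regret minimization and applications to approximate correlated equilibria, in *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[14] H. Shugart and J.M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423, 2025.

[15] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

[16] G. Yu, A derivative-free method for solving large-scale nonlinear systems of equations, *J. Ind. Manag. Optim.* 6 (2010) 149–160.
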